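# A Short Proof of Identification in Staggered Instrumented Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a policy reaches units at different dates, exposure to it can serve as an instrument for a treatment. Miyaji (2024) shows that the Wald-DID estimand then equals the cohort specific local average treatment effect on the treated (CLATT), with either never exposed or not-yet-exposed controls. This note gives a simpler proof under the same assumptions. We write one unit-level identity for the pair (outcome, treatment) and average it once. This delivers the numerator and the denominator together, for both control groups. The proof has two displayed equalities and invokes no outside result.

## 1 Introduction

Reforms that reach different places at different dates are a common source of instruments. The minimum school-leaving age, for example, rose ten years earlier in Britain than in Northern Ireland, and Oreopoulos (2006) uses this gap to estimate returns to schooling. The natural estimand divides one difference-in-differences (DID) by another. Miyaji (2024) formalizes this strategy as a staggered instrumented difference-in-differences (DID-IV) design. The main result of that paper, its Theorem 1, says that the ratio is the average treatment effect among the compliers of an exposed cohort.

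In this note, we give a shorter proof of that theorem. We compare the observed data, unit by unit, with the data that would arise if nobody were exposed. The estimand involves two groups and two periods. In these four cells, the two data sets differ only for the compliers of the exposed cohort in the later period. Parallel trends says that the second data set has a DID of zero, so only those compliers contribute to the observed DID.

We first review earlier work. Section 2 states the design and the theorem, and Section 3 treats three extensions. Section 4 compares the proof with earlier ones, and Section 5 concludes. The Appendix contains the proofs.

### Related literature

The model, the theorem and the extensions are due to Miyaji (2024), who builds on the two-period, two-group results of de Chaisemartin (2010) and Hudson, Hull and Liebersohn (2017). Chen, Sant'Anna and Xie (2025) and Raaschou-Pedersen (2026) add covariates. Closest in spirit to our argument is Picchetti (2026, Table 1, Lemma 1 and Theorem 1). In a two-period, design-based model, that paper writes the first stage and the reduced form each as a complier term plus a contrast in unexposed trends.

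Our ingredients are standard. That an instrument changes only the compliers' data goes back to Imbens and Angrist (1994) and Angrist, Imbens and Rubin (1996). Abadie (2003) treats functions of the outcome and the treatment jointly. Callaway and Sant'Anna (2021) sum one-period trend conditions to reach a long difference. Raaschou-Pedersen (2026) already handles both control groups in one argument. Our contribution is to combine these ingredients in a single identity.

## 2 Staggered DID-IV designs

We restate the framework of Miyaji (2024), dropping the unit index. Every expectation that appears in an assumption or a definition is taken to be finite.

### 2.1 Set up

In each period $r\in\{1,\dots,T\}$, a unit has an outcome $Y_r$, a treatment $D_r\in\{0,1\}$ and an instrument $Z_r\in\{0,1\}$.

**Assumption 1** (Staggered adoption). $0=Z_1\le Z_2\le\dots\le Z_T$.

The instrument path is therefore determined by the cohort $E=\min\{r:Z_r=1\}$, with $E=\infty$ for a never exposed unit. In particular, $\{Z_t=0\}=\{E>t\}$. Let $\mathcal S(E)$ be the support of $E$, let $\bar e$ be the last cohort, and let $\mathcal E=\mathcal S(E)\setminus\{\bar e\}\subseteq\{2,\dots,T\}$. It does not matter whether $\bar e$ is the last cohort in the population or in the sample, since we use only $\mathbb P(E=\bar e)>0$.

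Let $D_r^e$ be the potential treatment under first exposure at date $e$, so that $D_r=D_r^E$. Let $Y_r(d,z)$ be the potential outcome under treatment path $d$ and instrument path $z$.

**Assumption 2** (No carryover). $Y_r(d,z)$ depends on $d$ only through $d_r$.

**Assumption 3** (Exclusion restriction). $Y_r(d,z)$ does not depend on $z$.

We can thus write $Y_r=Y_r(D_r)$. The observed pair and the never exposed pair are

$$
W_r=\bigl(Y_r(D_r),\,D_r\bigr),\qquad W_r^\infty=\bigl(Y_r(D_r^\infty),\,D_r^\infty\bigr).
$$

### 2.2 Target parameter

The compliers are $CM_{e,t}=\{D_t^\infty=0,\ D_t^e=1\}$, and the target is

$$
CLATT_{e,t}=\mathbb E[\,Y_t(1)-Y_t(0)\mid E=e,\ CM_{e,t}\,].
$$

### 2.3 Identifying assumptions

For $e\in\mathcal E$, $e\le t\le T$ and a control group $C$, consider the vector

$$
\mathbb E[W_t-W_{e-1}\mid E=e]-\mathbb E[W_t-W_{e-1}\mid C]. \tag{1}
$$

The Wald-DID estimand is its first coordinate divided by its second. With $C=\{E=\infty\}$, it is denoted $w^{DID}_{e,t}$ and presupposes $\bar e=\infty$. With $C=\{Z_t=0\}$, it is denoted $w^{DID,ny}_{e,t}$ and presupposes $t<\bar e$. In both cases $\mathbb P(C)>0$.

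Two assumptions are shared by the two estimands.

**Assumption 4** (Monotonicity). $D_t^e\ge D_t^\infty$ almost surely, for $e\in\mathcal E$ and $t\ge e$.

**Assumption 5** (No anticipation). $D_r^e=D_r^\infty$ for every finite $e\in\mathcal S(E)$ and every $r<e$.

The others depend on the control group. We say that cohort $e$ is *parallel to $C$ in period $r$* if

$$
\mathbb E[W_r^\infty-W_{r-1}^\infty\mid E=e]=\mathbb E[W_r^\infty-W_{r-1}^\infty\mid C]. \tag{2}
$$

The two coordinates of (2) are the parallel trends conditions for the outcome and the treatment.

**Assumption 6** (Never exposed controls). For each $e\in\mathcal E$:

- (a) cohort $e$ is parallel to $\{E=\infty\}$ in every period $r\ge e$;
- (b) the denominator of $w^{DID}_{e,t}$ is positive in every period $t\ge e$.

**Assumption 7** (Not-yet-exposed controls). For each $e\in\mathcal E$:

- (a) cohort $e$ is parallel to $\{Z_s=0\}$ in period $r$, for all periods $r,s$ with $e\le r\le s<\bar e$;
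- (b) the denominator of $w^{DID,ny}_{e,t}$ is positive in every period $t$ with $e\le t<\bar e$.

Assumptions 1–5 are numbered as in Miyaji (2024). Our Assumption 6 collects Assumptions 6–8 of that paper, and our Assumption 7 collects its Assumptions 9–11.

**Theorem 1** (Miyaji, 2024). Let Assumptions 1–5 hold, and let $e\in\mathcal E$ and $e\le t\le T$.

- (i) Under Assumption 6, $w^{DID}_{e,t}=CLATT_{e,t}$.
- (ii) Under Assumption 7, if $t<\bar e$, then $w^{DID,ny}_{e,t}=CLATT_{e,t}$.

*Proof.* See Appendix. ∎

Intuitively, each complier in cohort $e$ contributes its treatment effect to the numerator and the number one to the denominator. Everything else cancels in the DID, so the ratio is an average over compliers.

**Remark 1.** Miyaji (2024) first allows monotonicity in either direction and then adopts the direction in Assumption 4. Theorem 1 does not depend on this convention. Under the opposite direction, our proof applies with the complier indicator replaced by minus the indicator of the defiers, $\{D_t^\infty=1,\ D_t^e=0\}$. The denominator is then nonpositive, which Assumptions 6(b) and 7(b) each exclude. If the denominator is instead assumed negative, the estimand is the average effect among the defiers of cohort $e$.

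## 3 Extensions

The three identification results in the supplement to Miyaji (2024) each follow from one change in the proof.

### Limited anticipation

Fix an integer $\delta\ge0$, and require the equality in Assumption 5 only for $r<e-\delta$. Take $e\in\mathcal E$ with $e\ge\delta+2$, and $t$ with $e-\delta\le t\le T-\delta$. Let $C$ be $\{E=\infty\}$ or $\{E>t+\delta\}$, with $\mathbb P(C)>0$.

**Corollary 1.** Maintain Assumptions 1–3. Suppose that $D_t^e\ge D_t^\infty$ almost surely and that cohort $e$ is parallel to $C$ in periods $e-\delta,\dots,t$. Then the Wald-DID estimand with base period $e-\delta-1$ equals $CLATT_{e,t}$ whenever its denominator is positive.

### Non-binary, ordered treatment

Let the treatment take values in $\{0,\dots,J\}$. Put $A_j=\{D_t^e\ge j>D_t^\infty\}$ and $p_j=\mathbb P(A_j\mid E=e)$.

**Corollary 2.** Under either part of Theorem 1, the corresponding estimand equals

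$$
\sum_{j:\,p_j>0}\frac{p_j}{p_1+\dots+p_J}\,\mathbb E[\,Y_t(j)-Y_t(j-1)\mid E=e,\ A_j\,].
$$

### Repeated cross sections

Let the treatment be binary, and let each unit be observed in a single period $\tau$, with potential outcomes $Y(0)$ and $Y(1)$. Put $W=(Y(D_\tau^E),D_\tau^E)$ and $W^\infty=(Y(D_\tau^\infty),D_\tau^\infty)$. In (1) and (2), replace the mean change of a group $G$ from period $r'$ to period $r$ by $\mathbb E[W\mid G,\tau=r]-\mathbb E[W\mid G,\tau=r']$, and likewise for $W^\infty$. All these cells are assumed to have positive probability.

**Corollary 3.** With these replacements, under either part of Theorem 1, the corresponding estimand equals $\mathbb E[Y(1)-Y(0)\mid E=e,\ \tau=t,\ CM_{e,t}]$.

## 4 Comparing the proof with earlier proofs

The proof of part (i) in Miyaji (2024) solves two DID problems, with five equalities for the numerator and four for the denominator. Each chain substitutes potential variables, applies no anticipation, adds and subtracts a counterfactual mean, and applies parallel trends and then monotonicity. The numerator also uses the factorization of the exposure effect as $(D_t^e-D_t^\infty)(Y_t(1)-Y_t(0))$. The summation of one-period trends is implicit, and the details of part (ii) are omitted.

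Our proof saves work in two ways. First, the denominator needs no calculation of its own, because it comes from the constant coordinate of $(Y_t(1)-Y_t(0),1)$. Second, we locate the changed observations before taking expectations. This removes the remaining chain, including the add-and-subtract step and the factorization. The summation over periods is explicit, and both parts are proved in full.

Picchetti (2026) also separates a complier term from unexposed trends. That argument proves a general lemma on differences in means, applies it twice, and reads the results off a table of compliance types. It concerns a two-period model with a different source of randomness, and it yields a finer decomposition than Theorem 1 needs. Our proof uses no preliminary lemma and mentions only one compliance type.

Chen, Sant'Anna and Xie (2025) and Raaschou-Pedersen (2026) present the target as a ratio of two DID parameters with covariates. We have not made a line-by-line comparison with their appendices or with the two earlier two-period notes.

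## 5 Conclusion

Identification in staggered DID-IV designs follows from averaging one unit-level identity. The theorem was already elementary, so the gain is a shorter derivation in which each assumption has one role. Assumptions 1–5 give the identity, parallel trends removes its trend term, and relevance permits the division.

## Appendix: Proofs

### Proof of Theorem 1

Let $C=\{E=\infty\}$ in part (i) and $C=\{Z_t=0\}$ in part (ii). Either way, $E>t$ on $C$. Almost surely on $\{E=e\}\cup C$,

$$
W_t-W_{e-1}=\sum_{r=e}^{t}\bigl(W_r^\infty-W_{r-1}^\infty\bigr)+\mathbf 1\{E=e,\ CM_{e,t}\}\,\bigl(Y_t(1)-Y_t(0),\ 1\bigr). \tag{3}
$$

Indeed, the sum is $W_t^\infty-W_{e-1}^\infty$, and $W_r=W_r^\infty$ unless $D_r\ne D_r^\infty$. For $r\in\{e-1,t\}$, no anticipation allows this exception only when $r=t$ and $E=e$. By monotonicity, it then occurs exactly for the compliers, who have $W_t=(Y_t(1),1)$ and $W_t^\infty=(Y_t(0),0)$.

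Take the mean of (3) given $E=e$ and subtract its mean given $C$. Each term of the sum cancels, by Assumption 6(a) or by Assumption 7(a) with $s=t$. This leaves

$$
\mathbb E[W_t-W_{e-1}\mid E=e]-\mathbb E[W_t-W_{e-1}\mid C]=\mathbb E\bigl[\mathbf 1\{CM_{e,t}\}\,\bigl(Y_t(1)-Y_t(0),\ 1\bigr)\bigm| E=e\bigr]. \tag{4}
$$

The second coordinate, $\mathbb P(CM_{e,t}\mid E=e)$, is positive by Assumption 6(b) or 7(b). Dividing the first coordinate by the second gives the Wald-DID estimand on the left and $CLATT_{e,t}$ on the right. ∎

### Proof of Corollary 1

On $C$ we have $E>t+\delta\ge e$. Limited anticipation therefore gives $D_r=D_r^\infty$ in period $e-\delta-1$ for both groups, and in period $t$ on $C$. Hence (3) holds with base period $e-\delta-1$ and the sum starting at $e-\delta$. Averaging gives (4) with this base period, and we divide as before. ∎

### Proof of Corollary 2

In cohort $e$, pass from $D_t^\infty$ to $D_t^e$ one unit at a time. The step from $j-1$ to $j$ occurs exactly on $A_j$, so the last term of (3) becomes

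$$
\sum_{j=1}^J\mathbf 1\{E=e,\ A_j\}\,\bigl(Y_t(j)-Y_t(j-1),\ 1\bigr).
$$

As in (4), the vector (1) is the mean of this term given $E=e$. Its second coordinate is $p_1+\dots+p_J$, which is positive by relevance. Dividing gives the claim. ∎

### Proof of Corollary 3

Consider the four cells formed by the groups $\{E=e\}$ and $C$ and the dates $\tau\in\{e-1,t\}$. On these cells, the argument following (3) gives

$$
W=W^\infty+\mathbf 1\{E=e,\ \tau=t,\ CM_{e,t}\}\,\bigl(Y(1)-Y(0),\ 1\bigr).
$$

Take the DID of the four cell means. The contribution of $W^\infty$ is zero, by the modified condition (2) summed over $r=e,\dots,t$. What remains is $\mathbb E[\mathbf 1\{CM_{e,t}\}(Y(1)-Y(0),1)\mid E=e,\tau=t]$. Its second coordinate is positive by relevance, and dividing gives the claim. ∎
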